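\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PV}{\mathcal{P}(V)}
\newcommand{\sd}{\mathbin{\triangle}}

\title{Approximate Hashes for Supermodular Similarities:\\
The Worst-Case $\ell_1$ Distortion is $\sqrt n$ up to Logarithmic Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this work, we measure how close a supermodular set similarity $S$ must be to one that has a locality sensitive hash (LSH).
Berman and Blaschko observed that supermodularity in the symmetric difference and LSHability coincide for the usual set similarities, and asked when the first property implies the second.
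We compare the dissimilarity $1-S$ with the probability that a hash separates two sets, and show that on a base set of $n$ elements the worst-case multiplicative distortion lies between $\Omega(\sqrt n/\log n)$ and $O(\sqrt n\log n)$.
The same bounds hold for embedding $1-S$ into $\ell_1$.
Earlier results give $\Omega(n^{1/3}/\log^2 n)$ and, when $1-S$ is a metric, $O(n)$.
The lower bound comes from an explicit similarity for which $1-S$ is a metric, and it loses only a factor $O(k)$ if the differences of $S$ must alternate in sign up to order $k$.
The upper bound is existential and holds for every supermodular similarity, metric or not.
It comes from a Euclidean embedding, built from ellipsoidal approximations of submodular functions that depend on the function in a Lipschitz way.
\end{abstract}

\section{Introduction}

A locality sensitive hash for a similarity $S$ is a random function under which two objects collide with probability equal to their similarity \cite{Broder,Charikar}. If such a hash exists, then $1-S$ embeds isometrically into $\ell_1$ \cite{Charikar}. Berman and Blaschko \cite{BB} found that the standard set similarities have a hash exactly when they are supermodular and decreasing in the symmetric difference of their arguments. They also showed that LSH-preserving transformations preserve supermodularity. Since supermodularity does not force the triangle inequality, they added it as an axiom, and asked under which further conditions a \emph{metric supermodular similarity} is LSHable \cite[Problem~2]{BB}.

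In this work, we determine how much of this correspondence holds for arbitrary supermodular similarities. We ask for a hash that separates every two sets $X,Y$ with probability within a factor $K$ of $1-S(X,Y)$. On $n$ elements, a factor $\Omega(\sqrt n/\log n)$ can be necessary, even if we impose the triangle inequality and supermodularity of any fixed order (key result~\ref{key:lower}). A factor $O(\sqrt n\log n)$ always suffices (key result~\ref{key:upper}). Our factor measures the error in $1-S$. It differs from the LSH distortion of \cite{CKPT,CGKT}, which measures the multiplicative error in $S$.

The closest earlier results concern the translation-invariant case $1-S(X,Y)=g(X\sd Y)$ with $g$ monotone submodular, that is, the submodular Hamming metrics of \cite{Gillenwater}. Goemans, Harvey, Iwata and Mirrokni \cite{GHIM} approximate $g$ within $O(\sqrt n\log n)$ by the square root of a modular function, which is a Euclidean embedding of such a metric. Devanur et al.\ \cite{Devanur} deduce from \cite{BH,Sketching} that approximating $g$ by a coverage function can require a factor $\Omega(n^{1/3}/\log^2n)$, and this bound transfers to $\ell_1$ embeddings (Remark~\ref{rem:coverage}). For the full class of metric supermodular similarities, the only earlier upper bound we know is the $O(n)$ given by Bourgain's theorem \cite{Bourgain}. Table~\ref{tab:bounds} compares these bounds with ours.

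The definition in \cite{BB} allows a different submodular function at every base point $X$, as it must in order to include the Jaccard index. Both of our proofs concern this freedom. We show that the function at $X$ can change only at a bounded rate as $X$ moves (key result~\ref{key:metric}). In the lower bound, the base point determines which of $\Theta(n)$ elements matter, and a hash cannot follow all of these changes at once. In the upper bound, we construct ellipsoids that move slowly enough with the base point to be assembled into one embedding.

\begin{table}[t]
\centering
\caption{Worst-case distortion of $1-S$ into $\ell_1$, over metric supermodular similarities $S$ on $n$ elements. The new upper bound does not need the metric condition.}\label{tab:bounds}
\smallskip
\begin{tabular}{lll}
\toprule
 & Lower bound & Upper bound\\
\midrule
From earlier work & $\Omega(n^{1/3}/\log^2 n)$ \cite{BH,Sketching,Devanur} & $O(n)$ \cite{Bourgain}\\
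This work & $\Omega(\sqrt n/\log n)$ (Theorem~\ref{thm:lower}) & $O(\sqrt n\log n)$ (Theorem~\ref{thm:upper})\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Summary of Key Results}

For a base set of $n\ge2$ elements, we prove the following.
\begin{enumerate}
\item\label{key:lower} For each $2\le k\le n$, there is an explicit metric similarity $S$ that is supermodular of order $k$ (Definition~\ref{def:order}) and for which $1-S$ needs distortion $\Omega(\sqrt n/(k\log n))$ to be approximated by a hash, by an $\ell_1$ metric, or by a squared Euclidean distance (Theorem~\ref{thm:lower}). The case $k=2$ is the class of \cite{BB}.
\item\label{key:upper} For every supermodular similarity, $1-S$ embeds into Hilbert space with distortion $O(\sqrt n\log n)$, and hence is approximated by a hash within $O(\sqrt n\log n)$ (Theorem~\ref{thm:upper}).
\item\label{key:metric} For every supermodular similarity, the set functions at base points $X$ and $Y$ differ by at most $2(1-S(X,Y))$. The triangle inequality fails by a factor of at most $3/2$, so the counterexample in \cite{BB} is extremal (Proposition~\ref{prop:base} and Remark~\ref{rem:triangle}).
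\item\label{key:complete} If $S$ is supermodular of order $n$ and depends only on $X\cap Y$ and $X\cup Y$, then distortion $2$ suffices (Proposition~\ref{prop:complete}). The examples of key result~\ref{key:lower} also depend only on $X\cap Y$ and $X\cup Y$, so for such examples some loss in $k$ is unavoidable.
\end{enumerate}

After listing open problems in Section~\ref{sec:open}, we give definitions in Section~\ref{sec:defs} and study changes of base point in Section~\ref{sec:triangle}. Section~\ref{sec:lower} contains the lower bound and Section~\ref{sec:upper} the upper bound. These last two sections are independent of each other.

\subsection{Open Problems}\label{sec:open}

Our two bounds differ by a factor $O(\log^2n)$.
\begin{problem}[Logarithmic factors]
What is the exact order of the worst-case distortion? Does $1-S$ embed into Hilbert space with distortion $O(\sqrt n)$ for every supermodular similarity $S$?
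\end{problem}

Theorem~\ref{thm:lower} gives unbounded distortion for orders $k=o(\sqrt n/\log n)$, while Proposition~\ref{prop:complete} needs $k=n$.
\begin{problem}[Intermediate orders]
For similarities that depend only on $X\cap Y$ and $X\cup Y$, which order of supermodularity guarantees bounded distortion?
\end{problem}

\section{Supermodular Similarities and Distortion}\label{sec:defs}

In this section, we fix notation and relate hashes to embeddings. Throughout, $|V|=n\ge2$. For a set function $h:\PV\to\R$, we write $D_ih(A)=h(A\cup\{i\})-h(A)$ and $\|h\|_\infty=\max_A|h(A)|$. A norm without a subscript is Euclidean.

\begin{definition}[Polymatroid function]
A set function $g$ is a polymatroid function if $g(\emptyset)=0$ and $g$ is non-decreasing and submodular. The last two conditions say that $D_ig(A)\ge0$ and $D_iD_jg(A)\le0$ for all $A$ and all $i,j\notin A$, with $i\ne j$ in the second inequality.
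\end{definition}

For such $g$ and any $B$, the gain $g(A\cup B)-g(A)$ is non-increasing in $A$. In particular, $g$ is subadditive.

\begin{definition}[Supermodular similarity \cite{BB}]
A similarity is a symmetric function $S:\PV^2\to[0,1]$ with $S(X,X)=1$. We write
\[
d=1-S,\qquad f_X(A)=S(X,X\sd A),\qquad g_X=1-f_X .
\]
The similarity is supermodular if every $g_X$ is a polymatroid function. It is metric if $d$ satisfies the triangle inequality.
\end{definition}

Alternating differences in the sense of Choquet \cite{Choquet} give a natural hierarchy of stronger conditions.

\begin{definition}[Supermodularity of order $k$]\label{def:order}
A similarity is supermodular of order $k\geq 2$ if $(-1)^rD_{i_1}\cdots D_{i_r}f_X(A)\ge0$ for all $X$ and $A$, all $1\le r\le k$, and all distinct $i_1,\dots,i_r\notin A$.
\end{definition}

Order $2$ is ordinary supermodularity.

\begin{definition}[LSHability and distortion]
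A similarity $S'$ is LSHable if there is a random function $H$ on $\PV$ with $\Pr[H(X)=H(Y)]=S'(X,Y)$ for all $X,Y$. A function $\delta$ on $\PV^2$ approximates $d$ with distortion $K$ if $d/K\le\delta\le d$. We write $\kappa(S)$ for the infimum of such $K\geq 1$ over $\delta=1-S'$ with $S'$ LSHable, and $c_1(S)$ for the infimum over $\ell_1$ pseudometrics $\delta$.
\end{definition}

We use three standard facts about finite spaces \cite{DL}. The $\ell_1$ pseudometrics are the non-negative combinations of cut pseudometrics. Every Euclidean distance is an $\ell_1$ pseudometric. Every $\ell_1$ pseudometric is \emph{squared Euclidean}, meaning that it has the form $\|\Phi(X)-\Phi(Y)\|^2$ for a map $\Phi$ into a Hilbert space. The next lemma is also standard.

\begin{lemma}\label{lem:hash}
If $S'$ is LSHable, then $1-S'$ is an $\ell_1$ pseudometric. For every similarity $S$, we have $c_1(S)\le\kappa(S)\le\frac{e}{e-1}\,c_1(S)$.
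\end{lemma}
\begin{proof}
The indicator that a partition separates two points is half the sum of the cut pseudometrics of its classes. This gives the first claim and $c_1\le\kappa$.

Conversely, let $d\le\delta\le Kd$, where $\delta$ is a combination of cuts $U$ with weights $w_U\ge0$. Select each cut independently with probability $1-e^{-w_U}$, and hash a point to the list of its sides in the selected cuts. Since $d\le1$, the separation probability $1-e^{-\delta}$ lies between $(1-1/e)d$ and $Kd$. Use this hash with probability $1/K$ and a constant hash otherwise.
\end{proof}

\begin{remark}\label{rem:coverage}
The earlier lower bound in Table~\ref{tab:bounds} arises as follows. Suppose that an $\ell_1$ pseudometric $\delta$ approximates $g(X\sd Y)$ with distortion $K$, where $g$ is a polymatroid function. By Parseval's identity, the average of $\delta(X,X\sd A)$ over $X$ has the form $\sum_Tw_T\mathbf 1[|T\cap A|\text{ is odd}]$ with $w_T\ge0$. Averaging again over the subsets of $A$ gives the coverage function $\frac12\sum_Tw_T\mathbf 1[T\cap A\ne\emptyset]$, which lies between $g(A)/(2K)$ and $g(A)$. For some $g$, this forces $K=\Omega(n^{1/3}/\log^2n)$ \cite{Devanur}.
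\end{remark}

\section{Triangle Inequalities for Supermodular Similarities}\label{sec:triangle}

We first give a condition under which supermodularity implies the triangle inequality.

\begin{definition}[Interval-based similarity]
A similarity is interval-based if $S(X,Y)$ depends only on the pair $(X\cap Y,X\cup Y)$. Equivalently, $f_X(A)=f_Y(A)$ whenever $X\sd Y\subseteq A$.
\end{definition}

\begin{proposition}\label{prop:interval}
Every interval-based supermodular similarity is metric.
\end{proposition}
\begin{proof}
The set $U=(X\sd Y)\cup(Y\sd Z)$ contains both $X\sd Z$ and $X\sd Y$. Hence
$d(X,Z)\le g_X(U)=g_Y(U)\le d(X,Y)+d(Y,Z)$.
\end{proof}

In general, the functions $g_X$ are linked only by the symmetry of $S$, which says that $g_X(A)=g_{X\sd A}(A)$. This already limits how fast they can change.

\begin{proposition}[Change of base point]\label{prop:base}
For a supermodular similarity and all $X,Y,Z\subseteq V$,
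\begin{align}
\|g_X-g_Y\|_\infty&\le2d(X,Y),\label{eq:lip}\\
d(X,Z)&\le d(Y,Z)+2d(X,Y).\label{eq:tri}
\end{align}
\end{proposition}
\begin{proof}
Fix $A$, and put $B=X\sd Y$, $A'=A\setminus B$ and $X'=X\sd A'$. Then $X'\sd Y=A'\cup B$. By symmetry, monotonicity and subadditivity,
\[
g_X(A')=g_{X'}(A')\le g_{X'}(A'\cup B)=g_Y(A'\cup B)\le g_Y(A')+g_Y(B).
\]
Also $g_X(A)\le g_X(A')+g_X(B)$ and $g_X(B)=g_Y(B)=d(X,Y)$. Therefore
\[
g_X(A)\le g_Y(A\setminus B)+2d(X,Y).
\]
Monotonicity of $g_Y$ and exchanging $X$ with $Y$ give \eqref{eq:lip}. Taking $A=X\sd Z$, for which $A\setminus B\subseteq Y\sd Z$, gives \eqref{eq:tri}.
\end{proof}

Along a chain of sets, the loss does not compound, and at most $n$ of the steps contribute.

\begin{lemma}[Chains]\label{lem:chain}
For a supermodular similarity and any $X_0,\dots,X_t\subseteq V$, there is a set $C\subseteq\{1,\dots,t\}$ with $|C|\le n$ such that
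$d(X_0,X_t)\le2\sum_{s\in C}d(X_{s-1},X_s)$.
\end{lemma}
\begin{proof}
Put $g=g_{X_0}$, $A_s=X_0\sd X_s$ and $U_s=A_0\cup\dots\cup A_s$. The set $C=\{s:U_s\ne U_{s-1}\}$ has at most $n$ elements. Let $Z_s=X_0\sd(A_{s-1}\cup A_s)$. Since $Z_s\sd X_{s-1}=A_s\setminus A_{s-1}\subseteq X_s\sd X_{s-1}$, we have $d(X_{s-1},Z_s)\le d(X_{s-1},X_s)$. By submodularity and \eqref{eq:tri},
\[
g(U_s)-g(U_{s-1})\le g(A_{s-1}\cup A_s)-g(A_{s-1})=d(X_0,Z_s)-d(X_0,X_{s-1})\le2d(X_{s-1},X_s).
\]
Sum over $s\in C$ and use $d(X_0,X_t)\le g(U_t)$.
\end{proof}

\begin{remark}\label{rem:triangle}
Averaging \eqref{eq:tri} with the inequality obtained by exchanging $X$ and $Z$ gives $d(X,Z)\le\frac32(d(X,Y)+d(Y,Z))$. The example in \cite[Section~4.1.2]{BB} with $\gamma=1/3$ has a triangle with sides $1,\frac13,\frac13$, so the constant $3/2$ is sharp. By Lemma~\ref{lem:chain}, $d$ is always within a factor $2$ of its shortest-path pseudometric.
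\end{remark}

\section{Metric Supermodular Similarities Can Be Far from LSHable}\label{sec:lower}

\subsection{The Hadamard Similarity}

Fix $2\le k\le n$. Let $m$ be the largest power of two with $m\le n/2$, so that $m>n/4$. Split $V$ into disjoint sets $I$ and $J$ with $|I|=m$; then $m\le|J|\le3m$. Let $u_i\in\R^J$, $i\in I$, be the rows of the $m\times m$ Sylvester--Hadamard matrix, divided by $\sqrt m$ and padded with zeros. These vectors are orthonormal, and $|u_{ij}|\le2/\sqrt n$. For $X\subseteq V$, let $x\in\{\pm1\}^J$ have $x_j=1$ exactly when $j\in X$, and put $a_i(X)=\langle u_i,x\rangle$.

\begin{definition}[Hadamard similarity]
With $\beta=32k\ln n/\sqrt n$, the Hadamard similarity with parameter $k$ is
\begin{equation}\label{eq:S}
S(X,Y)=\frac{\exp\bigl(-\beta\,|(X\sd Y)\cap J|\bigr)}{1+\sum_{i\in(X\sd Y)\cap I}n^{4a_i(X)+4a_i(Y)-3}} .
\end{equation}
\end{definition}

Changing an element $i\in I$ is almost free when $a_i(X)\le1/4$, and makes the similarity almost zero when $a_i(X)\ge1/2$. Changing one element of $J$ costs at most $\beta$.

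\begin{proposition}[Supermodularity of the Hadamard similarity]\label{prop:hadamard}
The function \eqref{eq:S} is an interval-based metric similarity, and it is supermodular of order $k$.
\end{proposition}
\begin{proof}
The function is symmetric, takes values in $(0,1]$, and equals $1$ exactly when $X=Y$. Both $X\sd Y$ and $a_i(X)+a_i(Y)$ are determined by $X\cap Y$ and $X\cup Y$, so it is interval-based. By Proposition~\ref{prop:interval}, it remains to prove supermodularity of order $k$.

Fix $X$ and put $c_{ij}=-8u_{ij}x_j\ln n$, so that $|c_{ij}|\le\beta/(2k)$. For $t\in[0,1]^V$ and $i\in I$, let
\[
w_i(t)=n^{8a_i(X)-3}\exp\Bigl(\sum_{j\in J}c_{ij}t_j\Bigr).
\]
Add a dummy index $0$ with $t_0=w_0=1$ and $c_{0j}=0$. Put $I_0=I\cup\{0\}$ and $G=\sum_{i\in I_0}t_iw_i\ge1$. Call
\[
Q=\exp\Bigl(-\beta\sum_{j\in J}t_j\Bigr)\frac{w_{i_1}\cdots w_{i_p}}{G^{p+1}},\qquad i_1,\dots,i_p\in I_0,
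\]
a \emph{term of degree $p$}; the indices may repeat. The term $f$ of degree $0$ satisfies $f(\mathbf 1_A)=f_X(A)$. If $Q$ has degree $p$, then $Qw_i/G$ has degree $p+1$. Direct differentiation gives
\begin{align}
-\frac{\partial Q}{\partial t_i}&=(p+1)\frac{Qw_i}{G}&&(i\in I),\label{eq:dI}\\
-\frac{\partial Q}{\partial t_j}&=\sum_{i\in I_0}t_i\Bigl(\beta-\sum_{l=1}^pc_{i_lj}+(p+1)c_{ij}\Bigr)\frac{Qw_i}{G}&&(j\in J),\label{eq:dJ}
\end{align}
where \eqref{eq:dJ} uses $\sum_{i\in I_0}t_iw_i/G=1$. For $p\le k-1$, the bracket in \eqref{eq:dJ} is at least $\beta-(2p+1)\beta/(2k)\ge0$.

Now differentiate $f$ with respect to $r\le k$ distinct variables, taking those in $I$ first. The coefficients $t_i$ that appear in \eqref{eq:dJ} are then never differentiated. By induction, $(-1)^r$ times the derivative is a combination of terms of degree $r$ with non-negative coefficients. It is therefore non-negative on $[0,1]^V$. The corresponding finite difference of $f_X$ is the integral of the derivative over an $r$-dimensional face of the cube, and so has the required sign.
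\end{proof}

\subsection{An Inequality Satisfied by Every Hash}

The next inequality says that a squared Euclidean distance cannot correlate its sensitivity to each $i\in I$ with $a_i$ unless it is also sensitive to the elements of $J$. Proving non-embeddability by Fourier expansion on the cube is a known method \cite{KN}. The step \eqref{eq:score} is a form of the correlation argument behind fingerprinting lower bounds for privacy and replicability \cite{BUV,Stable}.

\begin{lemma}\label{lem:poincare}
If $\delta$ is squared Euclidean and $X$ is a uniformly random subset of $V$, then
\begin{equation}\label{eq:poincare}
\sum_{i\in I}\E\Bigl[\bigl(a_i(X)-\tfrac14\bigr)\,\delta(X,X\sd\{i\})\Bigr]\le4\sum_{j\in J}\E\,\delta(X,X\sd\{j\}).
\end{equation}
\end{lemma}
\begin{proof}
Let $x^j$ denote $x$ with its $j$th sign changed. For a Hilbert-valued function $\varphi$ on $\{\pm1\}^J$ and $v\in\R^J$, exchanging $x$ with $x^j$ gives
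\begin{align*}
v_j\,\E\bigl[x_j\|\varphi(x)\|^2\bigr]
&=\E\Bigl\langle\varphi(x)-\varphi(x^j),\;v_jx_j\frac{\varphi(x)+\varphi(x^j)}2\Bigr\rangle\\
&\le\E\|\varphi(x)-\varphi(x^j)\|^2+\frac{v_j^2}4\,\E\|\varphi(x)\|^2 .
\end{align*}
Here we used $\langle y,y'\rangle\le\|y\|^2+\|y'\|^2/4$ and the convexity of the squared norm. Summing over $j$,
\begin{equation}\label{eq:score}
\E\Bigl[\bigl(\langle v,x\rangle-\tfrac14\|v\|^2\bigr)\|\varphi(x)\|^2\Bigr]\le\sum_{j\in J}\E\|\varphi(x)-\varphi(x^j)\|^2 .
\end{equation}

Write $\delta(X,Y)=\|\Phi(X)-\Phi(Y)\|^2$. Identify $X$ with its sign vector $(x,s)\in\{\pm1\}^J\times\{\pm1\}^I$, and expand $\Phi(x,s)=\sum_{T\subseteq I}\Phi_T(x)\prod_{i\in T}s_i$. For $i\in I$ and $j\in J$, Parseval's identity gives
\[
\E_s\,\delta(X,X\sd\{i\})=4\sum_{T\ni i}\|\Phi_T(x)\|^2,\qquad
\E_s\,\delta(X,X\sd\{j\})=\sum_T\|\Phi_T(x)-\Phi_T(x^j)\|^2 .
\]
Apply \eqref{eq:score} to $\varphi=\Phi_T$ and $v=\sum_{i\in T}u_i$. By orthonormality, $\langle v,x\rangle-\frac14\|v\|^2=\sum_{i\in T}(a_i(X)-\frac14)$. Summing over $T$ and multiplying by $4$ gives \eqref{eq:poincare}.
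\end{proof}

\begin{theorem}[Lower bound]\label{thm:lower}
Let $2\le k\le n$. The Hadamard similarity $S$ with parameter $k$ is metric and supermodular of order $k$. If a squared Euclidean $\delta$ is at most $\varepsilon$ on all pairs with $S\ge1-\beta$, then it is at most $544\varepsilon$ on some pair with $S\le1/(n+1)$. Consequently, every squared Euclidean approximation of $1-S$ has distortion at least $1/(1088\beta)$, and
\[
\kappa(S)\ge c_1(S)\ge\frac{\sqrt n}{35000\,k\ln n}.
\]
\end{theorem}
\begin{proof}
The first claim is Proposition~\ref{prop:hadamard}. For $j\in J$, we have $d(X,X\sd\{j\})=1-e^{-\beta}\le\beta$. So the right side of \eqref{eq:poincare} is at most $12m\varepsilon$.

For $i\in I$, we have $S(X,X\sd\{i\})=1/(1+n^{8a_i(X)-3})$. If $a_i(X)\le1/4$, this is at least $1-1/n\ge1-\beta$. If $a_i(X)\ge1/2$, it is at most $1/(n+1)$. The random variable $a_i$ is symmetric, with $\E a_i^2=1$ and $\E a_i^4\le3$. By the Paley--Zygmund inequality, $\Pr[a_i^2\ge1/4]\ge3/16$. Hence
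\[
\Pr[a_i\ge\tfrac12]\ge\tfrac3{32},\qquad \E\max\{\tfrac14-a_i,0\}\le\tfrac14+\tfrac12\E|a_i|\le\tfrac34 .
\]
Let $\Delta$ be the least value of $\delta$ on pairs with $S\le1/(n+1)$. The range $1/4<a_i<1/2$ contributes a non-negative amount to the left side of \eqref{eq:poincare}, so
\[
m\Bigl(\frac3{128}\Delta-\frac34\varepsilon\Bigr)\le12m\varepsilon .
\]
This is $\Delta\le544\varepsilon$.

If $d/K\le\delta\le d$, we may take $\varepsilon=\beta$, and $\Delta\ge1/(2K)$. Thus $K\ge1/(1088\beta)$. The bounds on $c_1$ and $\kappa$ follow from Lemma~\ref{lem:hash} and the fact that $\ell_1$ pseudometrics are squared Euclidean.
\end{proof}

\begin{remark}
The example is also far from LSHable in the additive sense. If $S'$ is LSHable and $|S-S'|\le\xi$ everywhere, then Theorem~\ref{thm:lower} gives $\frac n{n+1}-\xi\le544(\beta+\xi)$. For $k=o(\sqrt n/\log n)$, this forces $\xi\ge1/545-o(1)$.
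\end{remark}

\subsection{Supermodularity of Order $n$}

At the top of the hierarchy, a weighted form of Broder's min-wise hash \cite{Broder} applies.

\begin{proposition}\label{prop:complete}
If $S$ is interval-based and supermodular of order $n$, then $S/(2-S)$ is LSHable and $\kappa(S)\le2$.
\end{proposition}
\begin{proof}
For $T\subseteq V$, let $\mu_X(T)=\sum_{B\subseteq T}(-1)^{|B|}f_X((V\setminus T)\cup B)$. This is non-negative by hypothesis. M\"obius inversion gives $f_X(A)=\sum_{T\cap A=\emptyset}\mu_X(T)$. Since $S$ is interval-based, $\mu_X(T)$ depends only on the pair $(T,X\cap T)$, and we call it the weight of that pair. The collection $\mathcal C_X=\{(T,X\cap T):T\subseteq V\}$ has total weight $1$, and $\mathcal C_X\cap\mathcal C_Y$ has total weight $S(X,Y)$.

Give each pair of positive weight an independent exponential variable whose rate is its weight, and hash $X$ to the member of $\mathcal C_X$ with the smallest variable. Two sets collide exactly when the minimum over $\mathcal C_X\cup\mathcal C_Y$ is attained in $\mathcal C_X\cap\mathcal C_Y$. This has probability $S/(2-S)$. Using this hash or a constant hash with equal probabilities gives the separation probability $d/(1+d)\in[d/2,d]$.
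\end{proof}

\section{Approximate Hashes for All Supermodular Similarities}\label{sec:upper}

We now show that the exponent $1/2$ in Theorem~\ref{thm:lower} cannot be improved. Applying \cite{GHIM} at each base point would give one ellipsoid for each $g_X$, with no bound on how the ellipsoids vary. We construct instead, at each scale, an approximation that is a Lipschitz function of $g$. Inequality~\eqref{eq:lip} then allows us to combine the base points.

\subsection{Smoothed Marginal Values}

For $q\in[0,\infty)^V$, let $\xi_i$ be independent Poisson variables with means $q_i$, and let $R=\{i:\xi_i\ge1\}$. For a set function $h$, put
\[
F_h(q)=\E\,h(R),\qquad M^h_i(q)=\int_0^1(\partial_iF_h)(u^{4/3}q)\,du .
\]
The Poisson extension $F_h$ (see, e.g., \cite{DRY}) is a polynomial in the numbers $e^{-q_i}$, and $\partial_iF_h=F_{D_ih}$. With $u$ in place of $u^{4/3}$, the $M_i^h$ would be the Aumann--Shapley prices of $F_h$ \cite{AS}. An exponent above $1$ gives a constant below $1$ in part~(b) of the next lemma, and an exponent below $2$ makes the constant in part~(d) finite.

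\begin{lemma}\label{lem:marginals}
Let $g$ be a polymatroid function, $M=M^g$, and $q\in(0,\infty)^V$. Then:
\begin{enumerate}
\item[(a)] $0\le M_i(q)\le g(\{i\})$ and $\partial_jM_i(q)=\partial_iM_j(q)\le0$ for all $i,j$;
\item[(b)] $\sum_jq_j|\partial_jM_i(q)|\le\frac34M_i(q)$ for all $i$;
\item[(c)] $g(A)\le\sum_{i\in V}q_iM_i(q)+\sum_{i\in A}M_i(q)$ for all $A$;
\item[(d)] $\sum_iq_iM^h_i(q)^2\le9\|h\|_\infty^2$ for every set function $h$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The set function $D_ig$ is non-increasing on $\PV$, with values in $[0,g(\{i\})]$. Hence $\partial_iF_g$ takes values in the same interval and is non-increasing in every coordinate. The derivative $\partial_jM_i(q)=\int_0^1u^{4/3}(\partial_j\partial_iF_g)(u^{4/3}q)\,du$ is therefore non-positive, and it is symmetric in $i$ and $j$.

(b) Let $\phi(u)=(\partial_iF_g)(u^{4/3}q)$. By the chain rule and integration by parts,
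\[
\sum_jq_j\partial_jM_i(q)=\frac34\int_0^1u\,\phi'(u)\,du=\frac34\bigl(\phi(1)-M_i(q)\bigr)\ge-\frac34M_i(q).
\]

(c) Taking expectations in $g(A)\le g(R)+\sum_{i\in A}D_ig(R)$ gives $g(A)\le F_g(q)+\sum_{i\in A}\partial_iF_g(q)$. Since $\partial_iF_g$ is non-increasing and $u^{4/3}\le u\le1$, we have $\partial_iF_g(q)\le M_i(q)$ and
\[
F_g(q)=\sum_iq_i\int_0^1(\partial_iF_g)(uq)\,du\le\sum_iq_iM_i(q).
\]

(d) Differentiating the Poisson probabilities gives
$\sqrt{q_i}\,\partial_iF_h(q)=\E[h(R)(\xi_i-q_i)/\sqrt{q_i}]$.
The variables $(\xi_i-q_i)/\sqrt{q_i}$ are orthonormal, so $\sum_iq_i(\partial_iF_h(q))^2\le\|h\|_\infty^2$ by Bessel's inequality. Apply this at the point $u^{4/3}q$ and use Minkowski's inequality:
\[
\Bigl(\sum_iq_iM_i^h(q)^2\Bigr)^{1/2}\le\int_0^1u^{-2/3}\|h\|_\infty\,du=3\|h\|_\infty.\qedhere
\]
\end{proof}

\subsection{A Lipschitz Ellipsoidal Approximation}

We choose the rates $q_i$ so that each element contributes at most a fixed budget $b$ to the first sum in Lemma~\ref{lem:marginals}(c). Logarithms, exponentials and quotients of vectors are taken coordinatewise.

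\begin{lemma}[Equilibrium prices]\label{lem:prices}
For a polymatroid function $g$ and $b,\theta>0$, there is a unique $p=p^{b,\theta}(g)\in(0,\infty)^V$ such that
\begin{equation}\label{eq:fixed}
p_i=\theta+M_i^g(b/p)\qquad(i\in V).
\end{equation}
It is coordinatewise non-decreasing in $\theta$. For any two polymatroid functions $g,g'$,
\begin{equation}\label{eq:pricelip}
\sqrt{b\theta}\,\bigl\|\ln p^{b,\theta}(g)-\ln p^{b,\theta}(g')\bigr\|\le12\,\|g-g'\|_\infty .
\end{equation}
\end{lemma}
\begin{proof}
\emph{Existence and monotonicity:} For $w\in\R^V$, put $q=be^{-w}$ and $\Gamma(w)_i=\ln(\theta+M^g_i(q))$. Equation~\eqref{eq:fixed} says that $w=\ln p$ is a fixed point of $\Gamma$. By Lemma~\ref{lem:marginals}(a), the Jacobian of $\Gamma$ is
\[
N_{ij}=\frac{q_j|\partial_jM_i^g(q)|}{\theta+M^g_i(q)}\ge0 .
\]
Its row sums are at most $3/4$ by Lemma~\ref{lem:marginals}(b). Thus $\Gamma$ is an order-preserving contraction in the maximum norm, and has a unique fixed point. Increasing $\theta$ increases $\Gamma$ pointwise. The iterates of the new map, started at the old fixed point, then increase to the new fixed point.

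\emph{Lipschitz bound:} Put $h=g'-g$. For $t\in[0,1]$, the function $g_t=g+th$ is a polymatroid function; let $w(t)$ be its fixed point. The matrix $\mathrm{Id}-N$ is invertible, so $w(t)$ is continuously differentiable by the implicit function theorem. At the fixed point, $\theta+M_i^{g_t}(q)=b/q_i$. Differentiating the fixed-point equation therefore gives
\[
\dot w=N\dot w+\sigma,\qquad N_{ij}=\frac{q_iq_j|\partial_jM^{g_t}_i(q)|}{b},\qquad\sigma_i=\frac{q_iM^h_i(q)}b .
\]
By Lemma~\ref{lem:marginals}(a), this $N$ is symmetric. As it is non-negative with row sums at most $3/4$, its Euclidean operator norm is at most $3/4$. Since $q_i\le b/\theta$, Lemma~\ref{lem:marginals}(d) gives $\|\sigma\|^2\le9\|h\|_\infty^2/(b\theta)$. Hence $\|\dot w\|\le4\|\sigma\|\le12\|h\|_\infty/\sqrt{b\theta}$. Integrating over $t$ proves \eqref{eq:pricelip}.
\end{proof}

Let $L=\lceil\log_2n\rceil$ and $\Lambda=12\sqrt{L+1}$. For an array $z=(z_{il})$ indexed by $i\in V$ and $0\le l\le L$, write $\|z\|_A^2=\sum_{i\in A}\sum_lz_{il}^2$. As a function of $A$, the quantity $\|z\|_A$ is the square root of a modular function, as in \cite{GHIM}.

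\begin{proposition}[Approximation at one scale]\label{prop:ellipsoid}
For each $b>0$, there is a map $z^b$ from polymatroid functions to non-negative arrays such that, for all $g,g'$ and $A$:
\begin{enumerate}
\item[(a)] $\|z^b(g)-z^b(g')\|_V\le\Lambda\|g-g'\|_\infty$;
\item[(b)] $\|z^b(g)\|_A\le\Lambda g(A)$, and $\|z^b(g)\|_A=0$ if $g(A)\le b$;
\item[(c)] $\|z^b(g)\|_V\le2nb$;
\item[(d)] $\|z^b(g)\|_A\ge b\sqrt n/2$ if $g(A)\ge10nb$.
\end{enumerate}
\end{proposition}
\begin{proof}
Put $\theta_l=2^lb$ and $\psi(s)=\min\{\max\{s,0\},1\}$, and define
\[
z^b_{il}(g)=\sqrt{b\theta_l}\;\psi\Bigl(\ln\frac{p_i^{b,\theta_l}(g)}{2\theta_l}\Bigr).
\]

(a) The function $\psi$ is $1$-Lipschitz. Square \eqref{eq:pricelip} and sum over $l$.

(b) If $g(\{i\})\le b$, then $p_i^{b,\theta_l}(g)\le\theta_l+b\le2\theta_l$, so $z^b_{il}(g)=0$ for every $l$. This proves the second claim. For the first, consider the polymatroid function $g'(B)=g(A\cup B)-g(A)$. It satisfies $g'(A)=0$ and $\|g-g'\|_\infty\le g(A)$. Thus $\|z^b(g')\|_A=0$, and (a) gives $\|z^b(g)\|_A\le\Lambda g(A)$.

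(c) We have $\|z^b(g)\|_V^2\le nb\sum_l\theta_l\le2^{L+1}nb^2\le4n^2b^2$.

(d) Let $p=p^{b,b}(g)$ and $q=b/p$. Then $M^g_i(q)\le p_i$ and $q_iM^g_i(q)\le b$. By Lemma~\ref{lem:marginals}(c), $\sum_{i\in A}p_i\ge9nb$. So the set $A'=\{i\in A:p_i\ge4b\}$ satisfies $\sum_{i\in A'}p_i\ge5nb$.

For $i\in A'$, take the largest $l\le L$ with $4\theta_l\le p_i$. Then $\theta_l\ge\min\{p_i/8,nb\}$. By monotonicity in $\theta$, we have $p_i^{b,\theta_l}(g)\ge p_i\ge4\theta_l$, and so $z_{il}^b(g)^2\ge(\ln2)^2b\theta_l$. Therefore
\[
\|z^b(g)\|_A^2\ge(\ln2)^2\,b\sum_{i\in A'}\min\{p_i/8,nb\}\ge\tfrac58(\ln2)^2nb^2\ge\tfrac14nb^2.\qedhere
\]
\end{proof}

\subsection{Combining the Base Points and the Scales}

To ensure that only $O(\log n)$ scales contribute significantly to a given pair, we contract distances far below the current scale. This is a standard device in metric embeddings (see, e.g., \cite{Bartal}). Here it must also preserve submodularity.

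\begin{lemma}\label{lem:contract}
For a supermodular similarity and $b>0$, there are polymatroid functions $g_X^b$, $X\subseteq V$, such that:
\begin{enumerate}
\item[(a)] $g_X\le g_X^b\le g_X+b/2$;
\item[(b)] $\|g^b_X-g^b_Y\|_\infty\le4d(X,Y)$;
\item[(c)] $g_X^b=g_Y^b$ whenever $d(X,Y)\le b/(16n^3)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $\eta=b/(16n^3)$. Let $\rho$ be the shortest-path pseudometric of the complete graph on $\PV$ with edge lengths $\max\{d-\eta,0\}$. Then $\rho\le\max\{d-\eta,0\}$. Lemma~\ref{lem:chain}, applied to a shortest path, gives $d\le2\rho+2n\eta$. Using McShane's formula \cite{McShane}, define
\[
\hat g_X(A)=\min_{Y\subseteq V}\bigl(g_Y(A)+4\rho(X,Y)\bigr).
\]
Then $\hat g_X(\emptyset)=0$ and $\|\hat g_X-\hat g_Y\|_\infty\le4\rho(X,Y)$. By \eqref{eq:lip}, we have $g_Y(A)\ge g_X(A)-4\rho(X,Y)-4n\eta$, and hence
\[
g_X-4n\eta\le\hat g_X\le g_X .
\]
It follows that $D_i\hat g_X(A)\ge-4n\eta$ for $i\notin A$, and that $D_iD_j\hat g_X(A)\le8n\eta$ for distinct $i,j\notin A$.

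Let $\gamma(A)=\sum_{s=0}^{|A|-1}(n-s)$. For such $i,j$, we have $D_i\gamma(A)\ge1$ and $D_iD_j\gamma(A)=-1$. So $g_X^b=\hat g_X+8n\eta\gamma$ is a polymatroid function. Since $1\le\gamma(A)\le n^2$ for nonempty $A$, it satisfies (a). The added term does not depend on $X$, so $\|g^b_X-g^b_Y\|_\infty\le4\rho(X,Y)$. This gives (b) and (c).
\end{proof}

\begin{theorem}[Upper bound]\label{thm:upper}
For every supermodular similarity $S$ on $n\ge2$ elements, there is a map $\Phi$ from $\PV$ into a Hilbert space such that, for all $X,Y$,
\[
\frac{d(X,Y)}{40\sqrt n}\le\|\Phi(X)-\Phi(Y)\|\le215\,(\lceil\log_2n\rceil+1)\,d(X,Y).
\]
Consequently, $c_1(S)\le\kappa(S)=O(\sqrt n\log n)$.
\end{theorem}
\begin{proof}
Let $b$ range over the numbers $2^s$ with $s\in\mathbb Z$. Let $\Phi_b(X)$ be the array $z^b(g_X^b)$ with the signs of the rows $i\in X$ reversed, and put $\Phi=\bigoplus_b\Phi_b$. For $b\ge2$, we have $g_X^b(V)\le b$, so $\Phi_b=0$. The remaining blocks are square-summable by Proposition~\ref{prop:ellipsoid}(c).

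Fix $X$ and $Y$. Put $A=X\sd Y$, $r=d(X,Y)=g_X(A)$ and $\Delta_b=\|\Phi_b(X)-\Phi_b(Y)\|$. With $z=z^b(g_X^b)$ and $z'=z^b(g_Y^b)$, we have $\Delta_b^2=\|z-z'\|_{V\setminus A}^2+\|z+z'\|_A^2$. Both arrays are non-negative, so
\begin{equation}\label{eq:block}
\|z\|_A\le\Delta_b\le\|z-z'\|_V+2\|z\|_A .
\end{equation}
We bound $\Delta_b$ in three ranges, using Proposition~\ref{prop:ellipsoid} and Lemma~\ref{lem:contract}.

\emph{Large scales:} If $b\ge16n^3r$, then $z=z'$ and $g_X^b(A)\le r+b/2\le b$. Hence $\Delta_b=0$. This settles the case $r=0$, and we now assume $r>0$.

\emph{Intermediate scales:} There are at most $4L+5$ values of $b$ with $r/n<b<16n^3r$. For each of them, $\|z-z'\|_V\le4\Lambda r$. If $r\le b/2$, then $\|z\|_A=0$; otherwise $\|z\|_A\le\Lambda(r+b/2)\le2\Lambda r$. By \eqref{eq:block}, $\Delta_b\le8\Lambda r$.

\emph{Small scales:} We always have $\Delta_b\le4nb$, so $\sum_{b\le r/n}\Delta_b^2\le\frac{64}3r^2$.

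Adding the three ranges gives
\[
\|\Phi(X)-\Phi(Y)\|^2\le\Bigl(9216(L+1)(4L+5)+\tfrac{64}3\Bigr)r^2\le215^2(L+1)^2r^2 .
\]

For the lower bound, choose $b$ with $10nb\le r<20nb$. Then $g_X^b(A)\ge10nb$. By \eqref{eq:block} and Proposition~\ref{prop:ellipsoid}(d), $\Delta_b\ge b\sqrt n/2\ge r/(40\sqrt n)$.

Euclidean distances are $\ell_1$ pseudometrics, so $c_1(S)\le8600(L+1)\sqrt n$. Lemma~\ref{lem:hash} gives the bound on $\kappa(S)$.
\end{proof}

The construction in Lemma~\ref{lem:contract} minimizes over all of $\PV$, and we make no claim about the time needed to evaluate the resulting hash.

\begin{remark}
Every $N$-point subset of $\ell_1$ embeds into Hilbert space with distortion $O(\sqrt{\log N})$ \cite{CNR}, and the $n$-dimensional Hamming cube requires distortion $\sqrt n$ \cite{Enflo}. The worst-case Euclidean distortion of $1-S$ over LSHable similarities on $\PV$ is therefore $\Theta(\sqrt n)$. By Theorem~\ref{thm:upper}, supermodular similarities match this up to a factor $O(\log n)$. The two classes separate in $\ell_1$: LSHable similarities have distortion $1$, while by Theorem~\ref{thm:lower} metric supermodular similarities can require $\Omega(\sqrt n/\log n)$.
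\end{remark}

\end{document}
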